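# How Much Independence Does Rational Learning Need?

Claude

*Autonomous unpublished manuscript*

Theorems that derive Nash equilibrium and Harsanyi's doctrine from Bayesian learning assume that every player regards nature and her opponents as independent. This paper determines what is lost when a prior over their types is correlated. At a fixed discount factor $\delta$, any correlation can keep play away from equilibrium forever. As $\delta\to1$, the worst expected gap from equilibrium converges to the mass of the part of the prior that is singular with respect to the product of its marginals. For patient players, the exact requirement is therefore absolute continuity with respect to that product. For a prior with multi-information $M$, the gap is at most $(\frac12+o(1))\sqrt{(1-\delta)M}$, and the constant is optimal. For a mixture of $K$ independent priors, it is at most $4(1-\delta)\ln K$ on almost every path, whatever the numbers of players and actions.

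## 1. Introduction

Suppose that several agents interact forever, and that none of them knows the strategies of the others or the law governing nature. Kalai and Lehrer [1, 2] proved, in the absence of nature, that Bayesian optimizers whose beliefs contain a grain of truth end up playing like an approximate Nash equilibrium. Leoni [3] adds nature's moves and payoffs defined on infinite histories. His aim is a learning foundation for the common prior of Harsanyi [4].

These results require every player to believe that the others, nature included, behave independently. The requirement is strong. It fails as soon as a player suspects that two rivals have read the same report, or that one of them knows something about nature. Leoni [3, Section 5] argues, using the model of Jordan [5], that it cannot be relaxed.

We ask how much independence is needed. Fix the joint law $\Pi$ that a player assigns to the types of the others. Let $G_\delta(\Pi)$ be the largest expected gap from equilibrium that can survive learning, over all games and all assignments of strategies to types. We show that $G_\delta(\Pi)=0$ only for independent types, so that Leoni's assumption is tight at each $\delta$. However,
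$$\lim_{\delta\to1}G_\delta(\Pi)=s(\Pi),$$
where $s(\Pi)$ is the mass of the singular part of $\Pi$ with respect to the product of its marginals. The condition $s(\Pi)=0$ is the one that Milgrom and Weber [6] introduced to prove existence of equilibrium in Bayesian games. We also find two sharp rates of convergence.

The priors with $s(\Pi)>0$ fail in the following way:

1. early in the game, the others use their moves to hold a public conversation;
2. with probability close to $s(\Pi)$, two of them come out of it sharing a long secret;
3. the player accepts a low payoff forever, for fear of a punishment coordinated by this secret.

The secret is never used, so she never learns it.

The qualitative effect of correlation is well known. Fudenberg and Levine [7] show that untested correlated beliefs can support non-Nash outcomes. Nyarko [8] and Kalai and Lehrer [9] obtain convergence to correlated notions of equilibrium. To our knowledge, neither a characterization of the harmless priors nor a sharp bound on the gap from Nash equilibrium has been given.

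Our methods are closer to the literature on correlated punishments. Gossner and Hörner [10] study which monitoring structures leave the minmax unchanged. Gossner and Tomala [11] and Cuff [12] measure, by entropy and by Wyner's common information [13], what a team gains from a steady flow of secrets. Here there is a fixed stock, and the issue is how fast its value vanishes. The usual combination of entropy and Pinsker's inequality (see, for instance, Neyman [14]) gives the order $\sqrt{(1-\delta)\ln K}$ for $K$ types. We remove the square root by an inequality for mixtures of product measures.

The conversation is a secret key agreement in the sense of Maurer [15] and Ahlswede and Csiszár [16]. We borrow from Li and Anantharam [17] the device of hiding an observation among decoys. They estimate the expected key length for two parties. We need instead the probability of obtaining a very long key, for any number of parties, whose types may be pairwise independent.

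Section 2 sets up the model and Section 3 states the results. Section 4 derives them from five propositions, which are proved in the Appendices. Section 5 discusses their scope.

## 2. The Model

There are $n$ players. Nature is given the index $0$, and $N=\{0,1,\dots,n\}$. Each $j\in N$ has a finite set of moves $\Sigma_j$, where $\Sigma_0$ is the set of states of nature. Moves are made simultaneously in periods $t=1,2,\dots$ and are then publicly observed. Write $X=\prod_{j\in N}\Sigma_j$ and $X_{-i}=\prod_{j\ne i}\Sigma_j$.

*2.1. Play Paths.* Let $H$ be the set of finite histories and $Z=X^\infty$ the set of paths. The length of $h\in H$ is $|h|$. A path $z$ has entries $z^t$ and truncations $z(t)=(z^1,\dots,z^t)$.

A strategy of $j$ is a map $f_j:H\to\Delta(\Sigma_j)$. In particular, the law of nature $\nu=f_0$ may depend on all past actions. A profile $f=(f_j)_{j\in N}$ induces a measure $\mu_f$ on $Z$, and $f_h(\cdot)=f(h\,\cdot)$ is its continuation after $h$. Probability measures are compared in the sup-norm $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

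*2.2. Beliefs.* Player $i$ attributes to each $j\in N\setminus\{i\}$ a type $\theta_j$ in a standard Borel space. Her belief has two parts. The *prior* $\Pi^i$ is a joint law for $\theta=(\theta_j)_{j\neq i}$. The *model* $\sigma^i$ measurably assigns a strategy $\sigma^i_j(\theta_j)$ to each type of each $j$. If she plays $g$, she expects the path to have law
$$\mu^i_g=\int\mu_{g,\sigma^i(\theta)}\,d\Pi^i(\theta),$$
and she updates by Bayes' rule. We write $\mu^i=\mu^i_{f_i}$, where $f_i$ is her actual strategy. By Kuhn's theorem, product priors give the beliefs considered in [1–3].

We use three measures of dependence. Let $\Pi^\otimes$ be the product of the marginals of a prior $\Pi$. Let $\rho$ be the density of the absolutely continuous part of $\Pi$ with respect to $\Pi^\otimes$, set equal to $+\infty$ on a $\Pi^\otimes$-null set carrying the singular part.

- The *singular mass* is $s(\Pi)=\Pi(\rho=\infty)$.
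- The *multi-information* is the relative entropy $M(\Pi)=\mathrm{KL}(\Pi\,\|\,\Pi^\otimes)$.
- *Wyner's common information* $C(\Pi)$ is the infimum of the mutual information $I(Y;\theta)$ over random variables $Y$ given which the types are independent.

Logarithms are natural. If $\Pi$ is a mixture of $K$ product measures, then $C(\Pi)\le\ln K$.

*2.3. Payoffs.* Fix $\delta\in(0,1)$. Player $i$ has a utility $u^i:Z\to\mathbb R$ such that
$$|u^i(z)-u^i(\tilde z)|\le(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbf 1\{z^t\ne\tilde z^t\}.\tag{1}$$
Discounted averages of stage payoffs in $[0,1]$ satisfy (1), but separability over time is not required. The *game after $h$* has utilities $\delta^{-|h|}u^i(h\,\cdot)$, which again satisfy (1).

*2.4. Equilibrium Concepts.*

**Definition 1.** A profile $\bar f=(\bar\nu,\bar f_1,\dots,\bar f_n)$ is an *$\alpha$-equilibrium* if no player can raise her expected utility by more than $\alpha$ by deviating from it. It *plays $\varepsilon$-like* $f$ if $\|\mu_{\bar f}-\mu_f\|\le\varepsilon$.

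All players evaluate deviations with the same law of nature $\bar\nu$, so Harsanyi's doctrine holds. When there is only one state of nature, this is the usual Nash $\alpha$-equilibrium.

**Definition 2.** Let $\alpha_f(h,\varepsilon)$ be the infimum of the $\alpha\ge0$ such that some $\alpha$-equilibrium of the game after $h$ plays $\varepsilon$-like $f_h$. The *residual gap* of $f$ along $z$ is
$$\alpha_f(z)=\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\ \alpha_f(z(t),\varepsilon)\in[0,1].$$

The limit exists by monotonicity. The conclusion of Kalai and Lehrer is that $\alpha_f=0$ almost surely.

## 3. The Main Result

To isolate the effect of one prior, we let player 1 hold it, draw the true types from it, and give the other players correct beliefs. Put $J=N\setminus\{1\}$.

**Definition 3.** Let $\Pi$ be a prior on the types of $J$. An *environment* for $\Pi$ consists of sets of moves, utilities satisfying (1), a model $\sigma$, and a best response $f_1$ to the belief $(\Pi,\sigma)$. We require that, for $\Pi$-almost every $\theta$, the profile $f^\theta=(f_1,\sigma(\theta))$ satisfies $\mu_{f^\theta}\ll\mu^1$ and players $2,\dots,n$ play best responses in it. Set
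$$G_\delta(\Pi)=\sup\iint\alpha_{f^\theta}(z)\,d\mu_{f^\theta}(z)\,d\Pi(\theta),$$
where the supremum is over environments.

The integrand is universally measurable, because each set $\{\theta:\alpha_{f^\theta}(h,\varepsilon)<c\}$ is the projection of a Borel set. Throughout, we write
$$\kappa_\delta=\sqrt{\frac{1-\delta}{2(1+\delta)}}.$$

**Theorem 4.** *Let $n\ge2$, and let $\Pi$ be any prior on the types of $J$.*

*(a) For each $\delta$, $G_\delta(\Pi)=0$ if and only if $\Pi$ is a product measure.*

*(b) For each $\delta$, $G_\delta(\Pi)\ge\delta\,s(\Pi)$. Moreover, $\lim_{\delta\to1}G_\delta(\Pi)=s(\Pi)$.*

*(c) $G_\delta(\Pi)\le\kappa_\delta\sqrt{M(\Pi)}$. For each $M\in(0,\infty)$, as $\delta\to1$,*
$$\sup\{G_\delta(\Pi'):M(\Pi')\le M\}=\left(\tfrac12+o(1)\right)\sqrt{(1-\delta)M}.$$

*(d) $G_\delta(\Pi)\le4(1-\delta)C(\Pi)$. For each integer $L\geq1$ there is a prior $\Pi'$ with $C(\Pi')\le L\ln2$ and $G_\delta(\Pi')\ge\delta(1-\delta^L)/4$. Hence the bound is sharp up to a constant factor as $\delta\to1$.*

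The upper bounds extend to the case where all players hold correlated priors, which may be unrelated to each other.

**Theorem 5.** *Let $f$ be the actual profile, and suppose that for every player $i$*

*(i) $f_i$ is a best response to her belief $(\Pi^i,\sigma^i)$, and*

*(ii) $\mu_f\ll\mu^i$, that is, every $\mu^i$-null set is $\mu_f$-null.*

*Then there are Borel functions $D^i_\infty:Z\to[0,1]$, each determined by $(u^i,\Pi^i,\sigma^i)$, such that $\alpha_f\le\max_iD^i_\infty$ holds $\mu_f$-almost surely and $\int D^i_\infty\,d\mu^i\le B_\delta(\Pi^i)$. Here*
$$B_\delta(\Pi)=\min\Big\{4(1-\delta)C(\Pi),\ \ \kappa_\delta\sqrt{M(\Pi)},\ \ \inf_{m\ge0}\big[\Pi(\rho>e^m)+\kappa_\delta\sqrt{m+1}\,\big]\Big\}.$$
*If $\Pi^i$ is a mixture of $K$ product measures, then $D^i_\infty\le4(1-\delta)\ln K$ everywhere.*

For example, if every player has a grain of truth of size $w$, meaning that $\mu^i\ge w\mu_f$, then the true expected gap is at most $\sum_iB_\delta(\Pi^i)/w$.

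## 4. Proof and Intermediary Results

The upper bounds compare what a player expects to obtain with the level to which independent opponents could hold her. Fix a player $i$ and drop her index. Write a move profile as $(a,x)\in\Sigma_i\times X_{-i}$, and let $\mathcal Q$ be the set of product distributions on $X_{-i}$.

Her *minmax function* $W:H\to\mathbb R$ satisfies
$$W(h)=\min_{q\in\mathcal Q}\max_a\sum_xq(x)\,W(h,(a,x)).\tag{2}$$
To construct it, fix a path $z^\circ$, put $W_T(h)=u(hz^\circ)$ for $|h|=T$, and apply (2) backward. The recursion is monotone and commutes with adding constants, so $|W_{T'}-W_T|\le\delta^T$ for $T'>T$. Let $W=\lim W_T$. Then $W(h)$ lies between the extreme values of $u(h\,\cdot)$, so $W(z(t))\to u(z)$. Backward induction from (1) also gives
$$|W(h,y)-W(h,y')|\le(1-\delta)\delta^{|h|}\qquad(y,y'\in X).\tag{3}$$
If the others use the minimizers in (2) from $h$ onward, then $W$ is a supermartingale whatever she does. Her expected utility is then at most $W(h)$.

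Let $\ell_j(\theta_j,h)$ be the product of the probabilities that $\sigma_j(\theta_j)$ gives to the moves of $j$ along $h$, and let $\ell(h)=\int\prod_{j\ne i}\ell_j(\theta_j,h)\,d\Pi$. Call $h$ *possible* if $\ell(h)>0$. The posterior at a possible history is
$$d\Pi_h=\ell(h)^{-1}\prod_{j\ne i}\ell_j(\theta_j,h)\,d\Pi.\tag{4}$$
Thus updating preserves product measures, and it preserves mixtures of at most $K$ product measures.

At a possible $h$, let $b(h)\in\Delta(X_{-i})$ be her forecast of the next moves. Let $V(h)$ be the supremum of her subjective expectation of $u(h\,\cdot)$ over continuation strategies. Define
$$d(h)=\delta^{-|h|}\big(W(h)-V(h)\big)^+,\qquad D(h)=\sup_{g,\tau}\mathbb E\,d(h\,z(\tau)).$$
Here $g$ is a continuation strategy, $\tau\ge0$ is a bounded stopping time, and the expectation uses her belief after $h$. Both functions take values in $[0,1]$. We set them to zero at impossible histories.

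The first two propositions show that $D$ controls the gap and that the prior controls $D$.

**Proposition 6.** *Under (i) and (ii), $\alpha_f(z)\le\max_i\limsup_tD^i(z(t))$ for $\mu_f$-almost every $z$.*

**Proposition 7.** *For every utility satisfying (1) and every belief $(\Pi,\sigma)$, $D(\emptyset)\le B_\delta(\Pi)$.*

The linear rate comes from the next inequality. Its constant depends neither on the number of variables nor on their ranges.

**Proposition 8.** *Let $x_1,\dots,x_r$ be finite-valued random variables, independent given $Y$, and let $b$ be the law of $x=(x_1,\dots,x_r)$. Then some product distribution $q$ satisfies $\|b-q\|\le4I(Y;x)$.*

We turn to the lower bounds. A *conversation* has a fixed number of rounds. In each round, every member of $J$ announces a message from a finite set, as a measurable function of its type, its private randomization, and the earlier messages. The list of all messages is the *transcript*.

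**Proposition 9.** *For every prior $\Pi$, integer $K$ and $\eta>0$, there are a conversation and a set of good transcripts, of probability at least $s(\Pi)-\eta$, with the following property. Each good transcript designates two members of $J$, who privately compute keys in $\{1,\dots,K\}$. Given the transcript, the joint law of the keys is within $\eta$ of the law of $(\omega,\omega)$ with $\omega$ uniform.*

A *threat* gives each member of $J$ an infinite sequence of moves, as a function of its type, its private randomization, and the transcript. Let $r(a,x)\in[0,1]$ be a stage payoff for player 1, with at least two moves for each member of $J$. The *value* of a threat after a transcript is the highest expected discounted average of $r$ that she can obtain against it, knowing the transcript and observing the moves as they are made.

**Proposition 10.** *Let $v=\min_{q\in\mathcal Q}\max_ar(a,q)$. Suppose that, for some conversation (possibly empty) and some threat, the value of the threat is at most $v'$ on a set of transcripts of probability $p$. Then $G_\delta(\Pi)\ge p\,\delta\,(v-v')$.*

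The proof of Proposition 6 uses the following form of the merging theorem.

**Theorem 11** (Blackwell and Dubins [18]). *If $\mu\ll\mu'$ are probability measures on $Z$, then $\|\mu(\cdot\mid z(t))-\mu'(\cdot\mid z(t))\|\to0$ for $\mu$-almost every $z$.*

*Proof of Theorem 5.* Put $D^i_\infty(z)=\limsup_tD^i(z(t))$. Proposition 6 gives the first claim.

At a possible $h$, the player may choose any action $a$ and then continue almost optimally in the definition of $D$. Hence $D(h)\ge\sum_xb(h)(x)D(h,(a,x))$, and $D^i(z(t))$ is a bounded $\mu^i$-supermartingale. By Proposition 7, $\int D^i_\infty\,d\mu^i\le D^i(\emptyset)\le B_\delta(\Pi^i)$.

Finally, $D(h)$ is the number $D(\emptyset)$ for the game after $h$ with prior $\Pi_h$. If $\Pi$ is a mixture of $K$ products, then $C(\Pi_h)\le\ln K$ by (4). Proposition 7 gives $D(h)\le4(1-\delta)\ln K$. $\square$

*Proof of Theorem 4.* In any environment, apply Theorem 5 to $f^\theta$, giving players $2,\dots,n$ point priors on the truth. Their functions $D^j_\infty$ vanish, and $D^1_\infty$ does not depend on $\theta$. Since $\int\mu_{f^\theta}d\Pi=\mu^1$, we get $G_\delta(\Pi)\le B_\delta(\Pi)$.

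This proves the upper bounds in (c) and (d) and the "if" part of (a). Letting $\delta\to1$ and then $m\to\infty$ gives $\limsup_{\delta\to1} G_\delta(\Pi)\le s(\Pi)$. Each lower bound is an application of Proposition 10.

(a) Suppose that $\Pi$ is not a product. Then there are indicator functions $x_j(\theta_j)$ whose joint law $b$ on $\{0,1\}^J$ is not a product. Give player 1 the actions $(y,\pm)$, for $y\in\{0,1\}^J$, with payoffs
$$\tfrac12\pm\tfrac12\big(\mathbf 1\{x=y\}-b(y)\big).$$
Her best reply to $q$ yields $\frac12+\frac12\max_y|q(y)-b(y)|$. Since $\mathcal Q$ is compact, $v>\frac12$. The threat plays $x(\theta)$ once and then draws independently from a minimizing $q$ forever. Its value is $(1-\delta)/2+\delta v<v$.

(b) Fix an integer $R$. Each of the $n$ members of $J$ chooses a number in $\{0,1,\dots,R^2\}$, and player 1 chooses a set of at most $nR$ numbers. She gets $0$ if two members choose the same nonzero number outside her set, and $1$ otherwise.

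Against $q\in\mathcal Q$, she can choose all numbers to which some $q_j$ gives probability more than $1/R$. Each pair then matches outside her set with probability at most $1/R$. Hence $v\ge1-n^2/R$.

Choose $L$ with $\delta^L\le\eta$, and apply Proposition 9 with $K=R^{2L}$. Read each key as a string of $L$ numbers in $\{1,\dots,R^2\}$. In the threat, the two designated members play their strings, and all other moves are $0$. With equal uniform keys, player 1 would get at most $n/R$ in each of the first $L$ periods. After a good transcript the value is therefore at most $n/R+2\eta$. Letting $R\to\infty$ and $\eta\to0$ gives $G_\delta(\Pi)\ge\delta s(\Pi)$.

(c) Two members of $J$ have types $(x_t)_{t\ge1}$ and $(y_t)_{t\ge1}$, and the other types are constant. The pairs $(x_t,y_t)\in\{-1,1\}^2$ are independent over $t$, with zero means and $\mathbb E\,x_ty_t=\epsilon\delta^{t-1}$. A pair with correlation $c$ has multi-information $\sum_{k\ge1}c^{2k}/(2k(2k-1))\le c^2(1+c^2)/2$. Choose $\epsilon>0$ so that
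$$\frac{\epsilon^2(1+\epsilon^2)}{2(1-\delta^2)}=M.$$
The prior then has multi-information at most $M$, and $\epsilon\sim2\sqrt{(1-\delta)M}$ as $\delta\to1$.

The two members choose $x,y\in\{-1,1\}$. Player 1 has five actions, with payoffs
$$\frac{1-xy}2,\qquad\frac{1-\epsilon}2\pm\frac x4,\qquad\frac{1-\epsilon}2\pm\frac y4.$$
These lie in $[0,1]$ once $\epsilon\le\frac12$. Suppose that $x$ and $y$ are independent. If one of their means is at least $2\epsilon$ in absolute value, one of the last four actions yields at least $\frac12$. Otherwise the first yields at least $\frac12-2\epsilon^2$. Hence $v\ge\frac12-2\epsilon^2$.

The threat plays $(x_t,y_t)$ in its $t$-th period, where her best reply yields $(1-\epsilon\delta^{t-1})/2$. Its value is $\frac12-\frac{\epsilon}{2(1+\delta)}$. Proposition 10 gives the lower bound
$$\delta\Big(\frac{\epsilon}{2(1+\delta)}-2\epsilon^2\Big)\sim\tfrac12\sqrt{(1-\delta)M},$$
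which is asymptotic to $\kappa_\delta\sqrt M$.

(d) Two members of $J$ share $L$ fair bits, and the other types are constant. They choose $x,y\in\{0,1\}$, and player 1 chooses $a\in\{0,1\}$. She gets $0$ if $x=y\ne a$, and $1$ otherwise. Under independence, one of the events $x=y=0$ and $x=y=1$ has probability at most $\frac14$, with equality for fair coins. Hence $v=\frac34$. The threat plays the shared bits and then independent fair coins. Its value is $\frac34-\frac14(1-\delta^L)$. $\square$

## 5. Concluding Remarks

*5.1. Jordan's Model.* In the setting discussed in [3, Section 5.1], one of $K$ payoff profiles is drawn from a correlated law, and each player is told her own payoff. Take any Bayesian equilibrium of the repeated game and any type profile of positive probability. Conditions (i) and (ii) hold, and each player's conditional prior is a mixture of at most $K$ point masses.

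By Theorem 5, the residual gap in the realized game is almost surely at most $4(1-\delta)\ln K$. Convergence to Nash equilibrium can fail with three players, but the failure is worth at most $4\ln K$ periods of payoff.

*5.2. The Common Law of Nature.* The theorem in [3] is stated with the true law $\nu$ and with $\varepsilon=0$. We follow [1] in allowing $\varepsilon>0$ and in measuring continuation payoffs in current units. In these units one cannot always require $\bar\nu$ to be the true law, since even a single player may abandon the better arm of a bandit forever [19].

One can, however, make $\bar\nu$ respect what the players agree on. Suppose that $\nu$ and all laws of nature in their models take values in a compact convex set $\mathcal D\subseteq\Delta(\Sigma_0)$. Then Theorem 5 holds with $\bar\nu$ required to take values in $\mathcal D$, and with $8$ in place of $4$.

To see this, restrict $\mathcal Q$ to products whose factor for nature lies in $\mathcal D$. Appendix A uses only $\nu$ and the minimizers in (2). In Appendix B, the forecasts under $\Pi^\otimes$ lie in the restricted set. In the product given by Proposition 8, replace nature's factor by the corresponding marginal of $b(h)$. This marginal lies in $\mathcal D$, and the replacement at most doubles the distance. In particular, if the states are i.i.d. with a known law, the equilibrium is one of the true game.

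*5.3. Scope of the Lower Bounds.* Theorem 4 is a worst case over games and models, so a singular prior need not cause a gap in a given game. The theorem also concerns the prior that a player holds after learning her own type. If that type is random and hidden from the others, Theorem 5 applies to each conditional prior. But the others may not know which conversation to hold, and we make no claim of necessity in that case.

## Appendices

## A. Proof of Proposition 6

The construction is a finite-horizon trigger argument, as in [2, 3], with the deviator held to her minmax function.

Let $\mu_f(h)>0$, and put $\zeta=\max_i\|\mu_f(\cdot\mid h)-\mu^i(\cdot\mid h)\|$. By (ii), $\mu^i(h)>0$. Hence $(f_i)_h$ is a best response to the updated belief, since otherwise $f_i$ could be improved after $h$.

Fix $T\ge1$ and $0<\eta\le1/\max_j|\Sigma_j|$, and put $\beta=T\eta\sum_{j\ge1}|\Sigma_j|$. We claim that
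$$\alpha_f(h,\beta)\le\max_iD^i(h)+\delta^T+2\beta+\big(1+(|X|/\eta)^T\big)\zeta.\tag{A.1}$$
Passing to the game after $h$ and adding constants, we may assume that $h=\emptyset$ and $0\le u^i\le1$.

Call an action of a player $j\ge1$ *rare* at a history if $f_j$ gives it probability less than $\eta$ there. Let $\bar f$ follow $f$ unless some player uses a rare action during the first $T$ periods. At the first such period, select the player of least index who did so. From then on, all the others, including nature, use the minimizers in her recursion (2), and she plays arbitrarily. A union bound gives $\|\mu_{\bar f}-\mu_f\|\le\beta$.

Fix a player $i$ and a deviation $g$. Write $\bar P=\mu_{g,\bar f_{-i}}$, $P=\mu_{g,f_{-i}}$ and $Q=\mu^i_g$. Let $\tau$ be the first period in which she uses a rare action, capped at $T$.

The event that another player uses a rare action by period $\tau$ has $P$-probability at most $\beta$. Outside this event, $P$ and $\bar P$ give the same probability to each stopped history $k=z(\tau)$. After such a $k$, either she is punished or $|k|=T$. In both cases her conditional expected utility is at most $W(k)+\delta^T$. Therefore
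$$\mathbb E_{\bar P}u\le\mathbb E_PW(z(\tau))+\delta^T+\beta.\tag{A.2}$$

Next we compare $P$ and $Q$. For any stopped history $k$, let $\ell_f(k)$ be the product of the probabilities that $f_{-i}$ gives to the others' moves along $k$. Obtain $k'$ from $k$ by replacing her last action with one that is not rare. This changes neither $\ell_f$ nor $\ell$, and none of her actions in $k'$ is rare. Thus
$$|P(k)-Q(k)|\le|\ell_f(k)-\ell(k)|\le\eta^{-T}|\mu_f(k')-\mu^i(k')|\le\eta^{-T}\zeta.$$
There are at most $|X|^T$ stopped histories, so
$$\mathbb E_PW(z(\tau))\le\mathbb E_QW(z(\tau))+(|X|/\eta)^T\zeta.\tag{A.3}$$

At possible histories, $W\le V+d$. Also $\mathbb E_QV(z(\tau))\le V(\emptyset)$, because she can follow $g$ until $\tau$ and then optimize. Using (i), we get
$$\mathbb E_QW(z(\tau))\le V(\emptyset)+D(\emptyset)=\mathbb E_{\mu^i}u+D(\emptyset)\le\mathbb E_{\mu_{\bar f}}u+\zeta+\beta+D(\emptyset).\tag{A.4}$$
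Together, (A.2)–(A.4) prove (A.1).

Given $\varepsilon>0$, choose $T$ with $\delta^T\le\varepsilon$ and then $\eta$ with $\beta\le\varepsilon$. By Theorem 11, $\zeta\to0$ along $\mu_f$-almost every path. On such a path,
$$\limsup_t\alpha_f(z(t),\varepsilon)\le\max_i\limsup_tD^i(z(t))+3\varepsilon.$$
Letting $\varepsilon\downarrow0$ finishes the proof. $\square$

## B. Proof of Proposition 7

Fix a strategy $g$ and a bounded stopping time $\tau$. Let $A=\{d(z(\tau))>0\}$ and
$$\xi=\mathbf 1_A\,\delta^{-\tau}\big(W(z(\tau))-u(z)\big)=\mathbf 1_A\sum_{t\ge\tau}\delta^{-\tau}\big(W(z(t))-W(z(t+1))\big).\tag{B.1}$$
Then $|\xi|\le1$. Let $g^*$ be any strategy that follows $g$ until $\tau$. Under $\mu^i_{g^*}$, the conditional expectation of $u$ given $z(\tau)$ is at most $V(z(\tau))$, so $\mathbb E\,d(z(\tau))\le\mathbb E\,\xi$. It suffices to bound $\mathbb E\,\xi$ for a suitable $g^*$.

*The bound by common information.* After $\tau$, let $g^*$ maximize the expectation of the next value of $W$ under the forecast $b(h)$. Put $c(h)=\min_{q\in\mathcal Q}\|b(h)-q\|$. By (2) and (3), the expected decrease of $W$ at such an $h$ is at most $(1-\delta)\delta^{|h|}c(h)$. Hence
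$$\mathbb E\,\xi\le(1-\delta)\sum_{t\ge0}\mathbb E\,c(z(t)).$$

Let the types be independent given $Y$. Given $(Y,\theta)$, draw $z$ from $\mu_{g^*,\sigma(\theta)}$. By (4), the types remain independent given $Y$ and $z(t)=h$, and so do the others' next moves. Proposition 8 gives
$$c(h)\le4I\big(Y;z^{t+1}_{-i}\mid z(t)=h\big)\le4I\big(Y;z^{t+1}\mid z(t)=h\big).$$
By the chain rule and the data processing inequality, $\sum_t\mathbb E\,c(z(t))\le4I(Y;\theta)$. Taking the infimum over $Y$ yields $\mathbb E\,\xi\le4(1-\delta)C(\Pi)$.

*The other two bounds.* We use the standard transportation argument from concentration of measure [20]. After $\tau$, let $g^*$ now maximize the expectation of the next value of $W$ under the forecast generated by the prior $\Pi^\otimes$. Where that forecast is undefined, let $g^*$ play arbitrarily.

By (4), these forecasts lie in $\mathcal Q$. Under the prior $\Pi^\otimes$, the term of index $t=\tau+k$ in (B.1) therefore has nonpositive conditional mean. By (3), it ranges conditionally over an interval of length $(1-\delta)\delta^k$. Hoeffding's lemma says that a centered variable $U$ ranging over an interval of length $l$ satisfies $\mathbb Ee^{\lambda U}\le e^{\lambda^2l^2/8}$. Applying it term by term gives, for $\lambda>0$,
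$$\mathbb E_{\Pi^\otimes}e^{\lambda\xi}\le\exp\Big(\frac{\lambda^2}8\sum_{k\ge0}(1-\delta)^2\delta^{2k}\Big)=\exp(\lambda^2\kappa_\delta^2/4).$$

Keep $g^*$, $\sigma$ and $\xi$ fixed, and draw the types from any prior $\Pi'$. The relative entropy between the two joint laws of $(\theta,z)$ is $\mathrm{KL}(\Pi'\|\Pi^\otimes)$. The variational inequality for relative entropy gives
$$\lambda\,\mathbb E_{\Pi'}\xi\le\mathrm{KL}(\Pi'\|\Pi^\otimes)+\ln\mathbb E_{\Pi^\otimes}e^{\lambda\xi}.$$
Optimizing over $\lambda$, we obtain
$$\mathbb E_{\Pi'}\xi\le\kappa_\delta\sqrt{\mathrm{KL}(\Pi'\|\Pi^\otimes)}.\tag{B.2}$$
The choice $\Pi'=\Pi$ gives the second bound.

For the third, let $p=\Pi(\rho>e^m)$. We may assume that $p<1$. The prior $\Pi'=\Pi(\cdot\mid\rho\le e^m)$ has density at most $e^m/(1-p)$ with respect to $\Pi^\otimes$. By (B.2) and $\xi\le1$,
$$\mathbb E_\Pi\,\xi\le p+(1-p)\,\kappa_\delta\sqrt{m+\ln\tfrac1{1-p}}\le p+\kappa_\delta\sqrt{m+1}.\qquad\square$$

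## C. Proof of Proposition 8

We work with square roots of probabilities and choose the best product vector. As in the Hartree approximation of quantum mechanics, this choice cancels the first-order error.

Let $\psi$ be the entrywise square root of the conditional law of $x$ given $Y$. It is a random Euclidean unit vector of the form $\psi_1\otimes\dots\otimes\psi_r$. By compactness, there is a product of unit vectors $\phi=\phi_1\otimes\dots\otimes\phi_r$ that maximizes $\mathbb E\langle\psi,\phi\rangle^2$. Put
$$c=\langle\psi,\phi\rangle,\qquad\gamma=1-\mathbb Ec^2.$$
The entrywise square $q=\phi^2$ is a product distribution. We show that $\|b-q\|\le2\gamma$ and that $\gamma\le2I(Y;x)$.

Split each $\psi_j$ into its components along $\phi_j$ and orthogonal to $\phi_j$, and expand the tensor product. This gives an orthogonal decomposition
$$\psi=c\phi+\psi'+\psi'',$$
where $\psi'$ collects the terms with exactly one orthogonal factor and $\psi''$ those with at least two.

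Rotate $\phi_j$ toward a unit vector $\chi\perp\phi_j$. The first-order condition at the maximum says that $\mathbb E[c\psi]$ is orthogonal to $\phi_1\otimes\dots\otimes\chi\otimes\dots\otimes\phi_r$. This holds for all $j$ and $\chi$, so $\mathbb E[c\psi']=0$.

For fixed $Y$, consider independent events with probabilities $1-\langle\psi_j,\phi_j\rangle^2$. At least one occurs with probability $1-c^2$, and at least two occur with probability $|\psi''|_2^2$. Conditioning on the first event that occurs shows that $|\psi''|_2^2\le(1-c^2)^2$. Hence $|\mathbb E[c\psi'']|_2\le\gamma$.

With entrywise products, $b=\mathbb E\psi^2$, and so
$$b-q=-\gamma\phi^2+2\phi\,\mathbb E[c\psi'']+\mathbb E(\psi'+\psi'')^2.$$
The three terms have $\ell^1$-norms at most $\gamma$, $2\gamma$ and $\gamma$, the second by the Cauchy–Schwarz inequality. Thus $\|b-q\|\le2\gamma$.

To bound $\gamma$, let $\tilde\psi$ be an independent copy of $\psi$ and let $A=\mathbb E[\psi\psi^{\mathsf T}]$. Each value of $\tilde\psi$ is a competitor of $\phi$, and $\sqrt b$ is a unit vector. Therefore
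$$1-\gamma\ge\mathbb E\langle\psi,\tilde\psi\rangle^2=\operatorname{tr}A^2\ge\langle\sqrt b,A\sqrt b\rangle^2=\big(\mathbb E\langle\psi,\sqrt b\rangle^2\big)^2.$$
Jensen's inequality gives $\langle\psi,\sqrt b\rangle^2\ge\exp(-\mathrm{KL}(\psi^2\|b))$. A second application shows that the expectation of this quantity is at least $e^{-I(Y;x)}$. Hence $\gamma\le1-e^{-2I(Y;x)}\le2I(Y;x)$. $\square$

## D. Proof of Proposition 9

Encode each type as an infinite sequence of binary digits. For $S\subseteq J$, let $\Pi_S$ be the law of $\theta_S$ and let $\Pi^\otimes_S$ be the product of its marginals. Choose a $\Pi_S^\otimes$-null Borel set $F_S$ outside which $\Pi_S$ is absolutely continuous with respect to $\Pi^\otimes_S$. Take $F_S=\emptyset$ when $|S|\le1$. Then $\Pi(F_J)=s(\Pi)$.

Call a joint law of messages and two keys *ideal* if the keys are equal, uniform, and independent of the messages. Fix $\gamma\in(0,1)$.

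**Lemma D.1.** *Let $|S|\ge2$, and let $P$ be a law of the types such that $P(\theta_S\in F_S)=1$ and $P_{S'}\ll\Pi^\otimes_{S'}$ for every proper subset $S'$ of $S$. Then there are a conversation and keys for two members of $S$ whose joint law under $P$ is within $\gamma$ of an ideal law.*

*Proof.* Choose distinct $j,k\in S$, and put $S_0=S\setminus\{j,k\}$. Let $p$ be the density of $P_{S_0\cup\{j\}}$ with respect to $\Pi^\otimes_{S_0\cup\{j\}}$. Under this product measure, let $p_m$ be the conditional expectation of $p$ given $\theta_{S_0}$ and the first $m$ digits of $\theta_j$. By martingale convergence, we can choose $m$ with $\|p-p_m\|_{L^1}\le\gamma$.

Following [17], member $j$ draws $\omega$ uniformly from $\{1,\dots,K\}$ and forms a list $y=(y_1,\dots,y_K)$ with $y_\omega=\theta_j$. The other entries are decoys, drawn independently from $\Pi_j$ conditioned on the first $m$ digits of $\theta_j$.

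*Secrecy.* Suppose that $(\theta_{S_0},\theta_j)$ had density $p_m$. Given $\theta_{S_0}$, those $m$ digits, and $\omega$, all $K$ entries would be i.i.d. with a law not depending on $\omega$. Then $\omega$ would be independent of $(\theta_{S_0},y)$. Under $P$, the law of $(\theta_{S_0},y,\omega)$ is within $\gamma/2$ of this one.

*Agreement.* Almost surely $(\theta_{S_0},y_\omega,\theta_k)\in F_S$. Condition on $\omega$, and let $l\ne\omega$. There are finitely many strings of $m$ digits, so the law of $(\theta_{S_0},y_l,\theta_k)$ is bounded by a constant multiple of $P_{S_0\cup\{k\}}\otimes\Pi_j$. This measure is absolutely continuous with respect to $\Pi^\otimes_S$, so it gives $F_S$ probability zero.

Thus $\omega$ is almost surely a function of $(\theta_{S_0},y,\theta_k)$. By martingale convergence, for $m'$ large, $\omega$ can be guessed with error probability at most $\gamma/2$ from $\theta_k$ and the first $m'$ digits of every entry of $\theta_{S_0}$ and $y$.

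The members of $S_0\cup\{j\}$ announce these digits. The key of $j$ is $\omega$, and the key of $k$ is the guess. The two errors add up to at most $\gamma$. $\square$

We now prove the proposition. List the subsets of $J$ in order of increasing size. Let $E_S$ be the set of $\theta\in F_J$ for which $S$ is the first subset with $\theta_S\in F_S$. The sets $E_S$ partition $F_J$.

In a first round, every member announces the first $m_0$ digits of its type. This locates $\theta$ in a cell $O$ of a finite partition. Call $O$ *usable* if $\Pi(E_S\mid O)\ge1-\gamma$ for some $S$. By martingale convergence, for $m_0$ large, the usable cells have total probability at least $s(\Pi)-\gamma$.

For a usable cell, fix such an $S$ and let $P=\Pi(\cdot\mid O\cap E_S)$. If $S'$ is a proper subset of $S$, then $P_{S'}$ is bounded by a multiple of $\Pi_{S'}$ and vanishes on $F_{S'}$. Hence Lemma D.1 applies to $P$, and the members continue with the conversation it provides. We pad the finitely many continuations to a common length.

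Since $\|P-\Pi(\cdot\mid O)\|\le\gamma$, the joint law of messages and keys given $O$ is within $2\gamma$ of an ideal law. It is therefore within $4\gamma$ of the ideal law that has the actual distribution of messages. This last distance is the average, over transcripts, of the distance between the conditional law of the keys and that of $(\omega,\omega)$.

Call a transcript good if its cell is usable and this conditional distance is at most $\eta$. By Markov's inequality, the good transcripts have probability at least $s(\Pi)-\gamma-4\gamma/\eta$. It remains to take $\gamma$ small. $\square$

## E. Proof of Proposition 10

We may assume that $0\le v'<v$. Call the transcripts in the given set good, and put $w=1-\delta+\delta v'$.

*The game.* Give one member of $J$ a new move, *demand*, and give player 1 a new action, *yield*. When the demand is made, yielding pays $w$ and every old action pays $1$. When it is not made, yielding pays $0$ and the old actions pay $r$. Against any product distribution she can still obtain at least $v$. Her utility is the discounted average of these payoffs, and the other players have constant utilities.

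*The model.* During the first $T_0$ periods, the members of $J$ hold the conversation, coding messages in their old moves and ignoring player 1. After a transcript that is not good, they repeat a fixed move profile forever. After a good transcript, they repeat a fixed profile containing the demand for as long as she yields. If she ever does otherwise, they carry out the threat from the next period on. By Kuhn's theorem, each type's plan is equivalent to a behavioral strategy. That strategy is measurable in the type, since its entries are ratios of probabilities of finite sequences of moves.

*Best response.* Let $f_1$ yield forever after a good transcript, and play pure myopic best replies at all other times. Her actions have no effect on the others during the conversation or after a transcript that is not good. After a good transcript she learns nothing while she yields, and yielding forever is worth $w$. Refusing at any time is worth at most $1-\delta+\delta v'=w$, because the new action is useless against the threat. Hence $f_1$ is a best response.

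*Grain of truth.* Under $f_1$, the path is determined by the transcript, and there are finitely many transcripts. For $\Pi$-almost every $\theta$, those of prior probability zero also have probability zero under $f^\theta$. Thus $\mu_{f^\theta}\ll\mu^1$, and we have an environment for $\Pi$.

*The gap.* Consider a path with a good transcript and a time $t\ge T_0$. From $z(t)$ on, the demand is made and she yields forever, with probability one. Let $\bar f$ play $\varepsilon$-like this continuation. Then it gives her a discounted average of at most $w+\varepsilon$, and it makes the demand in its first period with probability at least $1-\varepsilon$.

Under $\bar f$, the others' moves are independent after every history. By refusing at once and then playing myopic best replies, she obtains at least $(1-\delta)(1-\varepsilon)+\delta v$. Therefore
$$\alpha_{f^\theta}(z(t),\varepsilon)\ge\delta(v-v')-2\varepsilon.$$
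The residual gap is thus at least $\delta(v-v')$ on an event of probability $p$. $\square$

## References

[1] E. Kalai and E. Lehrer, "Rational learning leads to Nash equilibrium," *Econometrica*, vol. 61, pp. 1019–1045, 1993.

[2] E. Kalai and E. Lehrer, "Subjective equilibrium in repeated games," *Econometrica*, vol. 61, pp. 1231–1240, 1993.

[3] P. L. Leoni, "Learning in general games with nature's moves," *Journal of Applied Mathematics*, 2014.

[4] J. C. Harsanyi, "Games with incomplete information played by 'Bayesian' players, I," *Management Science*, vol. 14, pp. 159–182, 1967.

[5] J. S. Jordan, "Bayesian learning in normal form games," *Games and Economic Behavior*, vol. 3, pp. 60–81, 1991.

[6] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Mathematics of Operations Research*, vol. 10, pp. 619–632, 1985.

[7] D. Fudenberg and D. K. Levine, "Self-confirming equilibrium," *Econometrica*, vol. 61, pp. 523–545, 1993.

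[8] Y. Nyarko, "Bayesian learning leads to correlated equilibria in normal form games," *Economic Theory*, vol. 4, pp. 821–841, 1994.

[9] E. Kalai and E. Lehrer, "Subjective games and equilibria," *Games and Economic Behavior*, vol. 8, pp. 123–163, 1995.

[10] O. Gossner and J. Hörner, "When is the lowest equilibrium payoff in a repeated game equal to the minmax payoff?" *Journal of Economic Theory*, vol. 145, pp. 63–84, 2010.

[11] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Mathematics of Operations Research*, vol. 32, pp. 413–424, 2007.

[12] P. Cuff, "Distributed channel synthesis," *IEEE Transactions on Information Theory*, vol. 59, 2013; arXiv:1208.4415.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, vol. 21, pp. 163–179, 1975.

[14] A. Neyman, "The maximal variation of martingales of probabilities and repeated games with incomplete information," *Journal of Theoretical Probability*, vol. 26, 2013; arXiv:1208.3164.

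[15] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Transactions on Information Theory*, vol. 39, pp. 733–742, 1993.

[16] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, I: Secret sharing," *IEEE Transactions on Information Theory*, vol. 39, pp. 1121–1132, 1993.

[17] C. T. Li and V. Anantharam, "One-shot variable-length secret key agreement approaching mutual information," *IEEE Transactions on Information Theory*, vol. 67, 2021; arXiv:1809.01793.

[18] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Annals of Mathematical Statistics*, vol. 33, pp. 882–886, 1962.

[19] M. Rothschild, "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, vol. 9, pp. 185–202, 1974.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
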